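# All-Pay Auctions under Mild Budget Constraints: A Short Proof of Selcuk's Competitive Search Result

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Selcuk (2024a,b) studies sellers who compete by posting a first-price, second-price or all-pay auction with a reserve price. All buyers value the good at one, but a share $\sigma$ of them can pay at most $b<1$. His main result (2024a, Proposition 6) says that if $b>\sigma$, then there is a unique symmetric equilibrium, and in it sellers use the all-pay format. Here symmetry means that all sellers post the same offer, and uniqueness refers to that offer and the payoffs.

This note gives a short, self-contained proof. The argument in Selcuk (2024a) solves the all-pay auction in three parameter regions, imports the solutions of the other two formats, and then tunes a deviation to match two utility levels. We replace these steps with one revenue inequality and one fixed deviation, the all-pay auction with zero reserve. Our uniqueness proof does not solve any auction.

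## 2 Model

*Environment.* The market is large, everyone is risk neutral, and there are $\lambda>0$ buyers per seller. A seller owns one unit, worth zero to him and one to any buyer. A share $\sigma\in(0,1)$ of buyers are low types ($l$), with budget $b\in(0,1)$. The others are high types ($h$), with budget one. Only the buyer knows his type.

Each seller posts an *offer*, consisting of one of the three formats and a reserve price $r\in[0,1]$. Each buyer then goes to one store. A lone customer receives the good at price $r$. When $n\ge2$ customers arrive, they observe $n$ and submit nonnegative bids within their budgets. The highest bid wins, and ties are broken uniformly. In the first-price and second-price formats, called *standard*, only the winner pays, and he pays the highest or the second-highest bid respectively. In the all-pay format everyone pays his own bid.

*Demand Distribution.* As in Burdett et al. (2001), the number of customers at a store is Poisson. If its mean is $x$, then $n$ customers arrive with probability
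$$z_n(x)=\frac{e^{-x}x^n}{n!}.$$
Each is independently a low type with probability $\theta$, so the two arrival rates are $x_l=\theta x$ and $x_h=(1-\theta)x$. Both $x$ and $\theta$ respond to the offer. We will use the identity $nz_n(x)=xz_{n-1}(x)$.

## 3 Auctions

Fix a format, $n\ge2$, $\theta$, and any symmetric bidding equilibrium. Let $F$ be the cdf of one buyer's bid, averaged over his type, and let $\pi(n)$ be the seller's expected revenue. Let $u_i(n)$ be the supremum of the expected payoffs from the bids that type $i$ can afford. A type that has positive probability attains this value with almost every bid he makes. Bidding zero is free, and a high type can imitate a low type, so
$$u_h(n)\ge u_l(n)\ge0. \tag{1}$$

We need two further facts. Proofs omitted from the text are in the Appendix.

**Lemma 1** *If $\theta>0$ and $u_h(n)=u_l(n)$, then both payoffs are zero and the format is all-pay.*

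The proof examines the lowest bid. This argument is familiar from Hillman and Samet (1987) and Baye et al. (1996), and Selcuk (2024a) uses it too.

**Lemma 2** *In the all-pay format, put $v(n)=b\,u_l(n)+(1-b)\,u_h(n)$. For every $\rho\in[0,1]$,*
$$\pi(n)\ge 1-(1-\rho)^n-n\rho\,v(n). \tag{2}$$

Note that $\theta$ does not appear in (2). The weight on $u_l(n)$ is $b$ because a low type can afford a fraction $b$ of the bids in $[0,1]$. This is why the main result compares a budget with a population share.

Che and Gale (1996) and Selcuk (2024a) obtain the revenue advantage of the all-pay format by solving for bids. Lemma 2 uses only best-response inequalities, a method we borrow from work on the price of anarchy. There, Syrgkanis and Tardos (2013) test all-pay equilibria against a uniformly drawn bid, and Hartline et al. (2014) integrate best-response inequalities to bound revenue. We add a convexity step that combines the two budgets.

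## 4 Competitive Search

A *response* to an offer is a pair $(x,\theta)$ together with a symmetric bidding equilibrium for each $n\ge2$. With $u_i(1)=1-r$ and $\pi(1)=r$, a visitor's expected utility and the seller's expected profit are
$$U_i=\sum_{n\ge1}z_{n-1}(x)\,u_i(n),\qquad \Pi=\sum_{n\ge1}z_n(x)\,\pi(n).$$
Sellers take as given the market utilities $\Omega_l$ and $\Omega_h$, the best that each type can get elsewhere. A response is *consistent* if, for $i=l,h$,
$$U_i\le\Omega_i,\quad\text{with equality if }x_i>0. \tag{3}$$
As usual, an indifferent type may stay away.

A *symmetric equilibrium* specifies a common offer, market utilities, and a consistent response to every possible offer. The response to the common offer must have $(x,\theta)=(\lambda,\sigma)$, and no other offer may yield a higher profit. If an offer has several consistent responses, it will not matter which is selected.

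**Lemma 3** *For any offer and any consistent response,*
$$\Pi=1-e^{-x}-x_l\Omega_l-x_h\Omega_h. \tag{4}$$

This is the identity in Lemma 3 of Selcuk (2024a), where it is checked format by format. It holds because payments are transfers. The next result is the key to uniqueness.

**Proposition 4** *Let $V=b\,\Omega_l+(1-b)\,\Omega_h$. Under every consistent response, the all-pay auction with zero reserve earns*
$$\Pi\ge 1-e^{-y}-yV\quad\text{for all }y\ge0. \tag{5}$$

**Proof of Proposition 4.** Since $r=0$, we have $\pi(1)=0$ and $v(1)=1$, so (2) also holds for $n=1$. By (3) and (1),
$$V\ge\sum_{n\ge1}z_{n-1}(x)\,v(n)\ge e^{-x}.$$
Multiply (2) by $z_n(x)$ and sum over $n\ge1$. As $\sum_{n\ge0}z_n(x)(1-\rho)^n=e^{-\rho x}$, we get
$$\Pi\ge1-e^{-\rho x}-\rho x\sum_{n\ge1}z_{n-1}(x)\,v(n)\ge1-e^{-\rho x}-\rho xV.$$
This proves (5) for $0\le y\le x$. For $y\ge x$, the right side of (5) has derivative $e^{-y}-V\le0$, so (5) continues to hold. $\blacksquare$

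Compare (5) with (4). Whoever actually visits, this seller does at least as well as if he could choose any total demand, with a share $b$ of low types, and pay each visitor his market utility.

**Proposition 5** *Suppose $b>\sigma$. A symmetric equilibrium exists. In every symmetric equilibrium the common offer is the all-pay auction with $r=0$, and*
$$\Omega_l=\Omega_h=e^{-\lambda},\qquad \Pi=1-e^{-\lambda}-\lambda e^{-\lambda}.$$

Uniqueness comes from taking $y=\lambda$ in (5). A switch to the all-pay auction with zero reserve then gains at least $\lambda(b-\sigma)(\Omega_h-\Omega_l)$. The two types must therefore be equally well off, and by Lemma 1 only the all-pay format allows this. The deviation is also always feasible. The one in Selcuk (2024a, Proposition 5) calls for a reserve strictly below the prevailing one, which lies outside $[0,1]$ when the prevailing reserve is zero.

**Remark 6** In the model, as in Selcuk's, a lone low type pays $r$ even when $r>b$. If he instead leaves without the good, then $u_l(1)=0$ at such offers and (4) holds with "$\le$". The proof of Proposition 5 uses only this direction when $r>0$, so the result is unchanged.

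## 5 Conclusion

When $b>\sigma$, any gap between the market utilities of the two types can be exploited by an all-pay auction with zero reserve. Competition must close the gap, and this determines the common format, the reserve and the payoffs. The argument does not need, and does not reprove, Selcuk's description of equilibrium bids or his claim that standard auctions also fail when $b\le\sigma$.

## 6 Appendix

**Proof of Lemma 1.** Call the common payoff $u$. Then $F$-almost every bid earns $u$, and no bid in $[0,1]$ earns more. Let $a$ be the lowest point in the support of $F$. Since $\theta>0$, we have $a\le b<1$.

Suppose $F$ has an atom at $a$. Then the bid $a$ earns $u$ and wins with probability $F(a)^{n-1}/n$. A slightly higher bid wins with probability at least $F(a)^{n-1}$. Because $a<1$, it earns strictly more in each format, a contradiction. Hence $F(a)=0$.

A bid $p$ earns at most $F(p)^{n-1}$, which tends to zero as $p\downarrow a$. Bids earning $u$ occur arbitrarily close to $a$, so $u\le0$, and $u=0$ by (1). Finally, in a standard format the bid $b$ earns at least $(1-b)\theta^{n-1}/n>0$. The format must therefore be all-pay. $\blacksquare$

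**Proof of Lemma 2.** We suppress the argument $n$. Put $w(p)=u_l$ on $[0,b)$ and $w(p)=u_h$ on $[b,1)$, so that $\int_0^1w(p)\,dp=v$. A bid just above $p$ wins with probability at least $F(p)^{n-1}$. A high type can afford such a bid, and so can a low type if $p<b$. Thus $F(p)^{n-1}-p\le w(p)$, which gives
$$1-F(p)\ge K\big(p+w(p)\big),\qquad\text{where }K(t)=\max\{1-t^{1/(n-1)},0\}.$$

The function $K$ is convex on $[0,\infty)$. Let $c$ be its right derivative at $b+v$. Chords to the left of that point have slope at most $c$, and chords to the right have slope at least $c$. By (1),
$$p+w(p)\le p+v\le b+v\ \text{ if }p<b,\qquad b+v\le p+v\le p+w(p)\ \text{ if }p\ge b.$$
In both cases
$$K\big(p+w(p)\big)\ge K(p+v)+c\,\big(w(p)-v\big).$$
The last term integrates to zero over $[0,1]$. Since the seller collects all $n$ bids,
$$\frac{\pi}{n}=\int_0^1\big(1-F(p)\big)\,dp\ \ge\int_0^1K(p+v)\,dp=\int_0^1\max\{q^{n-1}-v,0\}\,dq.$$
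The final equality holds because both sides are the area of $\{(p,q)\in[0,1]^2:p+v\le q^{n-1}\}$. The last integral is at least
$$\int_{1-\rho}^1(q^{n-1}-v)\,dq=\frac{1-(1-\rho)^n}{n}-\rho v.\qquad\blacksquare$$

**Proof of Lemma 3.** With $n\ge1$ customers the good is sold, so all payoffs add up to one:
$$\pi(n)+n\big[\theta u_l(n)+(1-\theta)u_h(n)\big]=1.$$
Multiplying by $z_n(x)$ and summing over $n\ge1$ gives $\Pi+x_lU_l+x_hU_h=1-e^{-x}$. By (3), $x_iU_i=x_i\Omega_i$. $\blacksquare$

**Proof of Proposition 5.** *Uniqueness.* In a symmetric equilibrium, the common offer earns at least as much as the all-pay auction with zero reserve. By (4) and (5), for all $y\ge0$,
$$1-e^{-\lambda}-\lambda\big[\sigma\Omega_l+(1-\sigma)\Omega_h\big]\ \ge\ 1-e^{-y}-y\big[b\,\Omega_l+(1-b)\Omega_h\big]. \tag{6}$$
At $y=\lambda$ this reads $(b-\sigma)(\Omega_h-\Omega_l)\le0$, so $\Omega_h\le\Omega_l$.

Both types visit the common offer, so $U_h=\Omega_h\le\Omega_l=U_l$ there. All the weights $z_{n-1}(\lambda)$ are positive, so (1) forces $u_h(n)=u_l(n)$ for every $n$. By Lemma 1, the format is all-pay and these payoffs vanish for $n\ge2$. Hence both market utilities equal $\Omega=e^{-\lambda}(1-r)$.

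Now (6) says that $y=\lambda$ maximizes $1-e^{-y}-y\Omega$. The first-order condition gives $\Omega=e^{-\lambda}$, so $r=0$. The profit follows from (4).

*Existence.* This half follows Selcuk (2024a). In an all-pay auction with $\theta\le b$, let each buyer bid $q^{n-1}$, where $q$ is uniform on $[0,\theta]$ for a low type and on $[\theta,1]$ for a high type. These bids are affordable because $\theta^{n-1}\le b$. They give $F(p)^{n-1}=p$ on $[0,1]$, so every bid earns zero and they form a bidding equilibrium.

Set $\Omega_l=\Omega_h=e^{-\lambda}$, and let the common offer be the all-pay auction with $r=0$. Since $\sigma<b$, these bids and $(x,\theta)=(\lambda,\sigma)$ are a consistent response to it.

To any other offer assign $\theta=0$ and the smallest $x\ge0$ with $e^{-x}(1-r)\le e^{-\lambda}$. High types bid as above in the all-pay format, and bid one in a standard format. In either case this is a bidding equilibrium with $u_l(n)=u_h(n)=0$ for $n\ge2$. Thus $U_l=U_h=e^{-x}(1-r)$, and (3) holds.

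By (4), any consistent response to any offer yields the profit $1-e^{-x}-xe^{-\lambda}$. This is largest at $x=\lambda$, so no seller gains by deviating. $\blacksquare$
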